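# Learning Equilibria from Predictions with One-Sided Feedback: From Convex-Concave to General-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies time-varying games in which each player observes only its own loss function, with the other players' actions already substituted. The players share $K$ predictors of the game and a public coin, and have no communication channel. Let $V$ be the cumulative error of the best predictor, which is unknown and may be adversarial. For Online Convex-Concave Optimization, we give a modular algorithm whose expected dynamic duality gap is $O(V+\log K\log(KT))$ against all comparator sequences. The constant is absolute, so the bound depends on neither dimension nor smoothness. It can be combined with the minimax rate $\sqrt{(1+P)T}$ for any prescribed path length $P$. In contrast to the full-information setting, we prove that no dimension-free algorithm does this for all $P$ at once. We then drop the zero-sum structure. In arbitrary $n$-player convex games, every player can keep its expected regret against the best response of each round to $O(1+\log K+V\log^2(nT))$. Uncoupled players therefore track Nash equilibria as well as the best predictor does, up to logarithmic factors.

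## 1 Introduction

In Online Convex Optimization (Zinkevich, 2003), a learner picks a point $x_t$ and then sees a convex loss $\ell_t$. Its dynamic regret against comparators $u_1,\dots,u_T$ is $\sum_t(\ell_t(x_t)-\ell_t(u_t))$. The optimal rate is $\sqrt{(1+P_T)T}$, where $P_T$ is the path length of the comparators (Zhang, Lu and Zhou, 2018).

Online Convex-Concave Optimization (OCCO) is the two-player version. A minimizing $x$-player and a maximizing $y$-player face convex-concave payoffs $f_t$. They are judged by the dynamic duality gap

$$
\text{D-DGap}(u_{1:T},v_{1:T})=\sum_{t=1}^T\bigl(f_t(x_t,v_t)-f_t(u_t,y_t)\bigr).
$$

Suppose that predictors $h_t^1,\dots,h_t^K$ of $f_t$ are available, with errors $V_T^k=\sum_t\|f_t-h_t^k\|_\infty$. Meng, Lei and Liu (2025) proved that, for all comparators,

$$
\text{D-DGap}(u_{1:T},v_{1:T})\le\widetilde O\Bigl(\min\Bigl\{1+\min_kV_T^k,\ \sqrt{(1+P_T)T}\Bigr\}\Bigr).\tag{1}
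$$

Their players see all of $f_t$ and therefore act as a single agent. They left open the case of *one-sided feedback*, in which the $x$-player sees only $f_t(\cdot,y_t)$ and the $y$-player sees only $f_t(x_t,\cdot)$. This is the usual feedback for learning in games.

We determine how much of (1) survives when the players share a public coin, and then go beyond zero-sum games.

- *The prediction bound survives (Theorem 7).* Solving one saddle-point problem per round, the players achieve
$$
\mathbb E\max_{u_{1:T},v_{1:T}}\text{D-DGap}(u_{1:T},v_{1:T})\le O\Bigl(\min_k\mathbb E V_T^k+\log K\log(KT)\Bigr).
$$
- *Simultaneous adaptivity has a threshold at $\sqrt T$ (Theorems 8 and 9).* Both halves of (1) can be kept when the prediction error is below $\sqrt T$, or when the path length is prescribed. In high dimension, (1) is unattainable at error $T^\gamma$ for every $\gamma\in(1/2,1)$.
- *The zero-sum structure is unnecessary (Theorem 11).* In any sequence of $n$-player convex games, the best-response regret of each player is linear in the error of the best predictor, up to logarithmic factors. This result is information-theoretic, and the algorithm is not efficient.

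**Technical Challenges.** A predictor can look exact to one player and wrong to the other. If the players aggregate predictors separately, they solve different games, and a small disagreement can cause a constant gap. Information must therefore pass through the game itself. Daskalakis, Deckelbaum and Kim (2015) noted that exact feedback lets players hide messages in low-order digits. Here the environment can erase such messages at almost no cost in $V_T^k$.

In zero-sum games we use the realized payoff, which both players see. A player can move this payoff whenever it has something useful to report. In general-sum games there is no common observation. Each player must learn the private states of the others, and this changes its own state, which the others must learn in turn. We control this loop with a quantization lemma for arbitrary finite metric spaces. Each player retains information in proportion to its regret, but adds to the others' uncertainty only in proportion to the prediction error.

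**Related Work.** Zhang, Zhao, Luo and Zhou (2022) study time-varying matrix games with one-sided feedback. Their duality-gap bounds are of order at least $\sqrt T$. Cai and Zheng (2023) obtain logarithmic dynamic regret in a fixed smooth monotone game. Anagnostides et al. (2023) bound the equilibrium gaps of optimistic gradient descent by variation measures. For unrestricted general-sum games they treat correlated equilibria with a mediator. Capitaine et al. (2025) allow predictions of a finite state that is revealed after each round, and obtain correlated and coarse correlated equilibria. Tsuchiya, Ito and Luo (2025) bound external and swap regret under corruption. None of these works bounds the cumulative Nash gap linearly in a prediction error.

The equilibrium step of our general-sum algorithm follows the Bayesian learning of Jordan (1991); see also Kalai and Lehrer (1993). Those results require beliefs compatible with the true game, whereas all our predictors may be wrong in every round. Regret testing (Foster and Young, 2006) needs no model, but concerns a fixed game. Other borrowed tools are credited where they are used.

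## 2 Preliminaries

We write $[K]=\{1,\dots,K\}$. Entropy $H$, mutual information $I$ and the divergence $\mathrm{KL}$ use natural logarithms. The notation $\widetilde O$ hides logarithmic factors. All ties and choices are resolved by fixed rules known to every player. We use five standard facts.

- **(F1)** If $x$ minimizes $g$, then $f(x)-\min f\le2\|f-g\|_\infty$.
- **(F2)** A game with finitely many agents, nonempty compact convex action sets in Euclidean spaces, and continuous losses that are convex in each agent's own action has a pure Nash equilibrium (Rosen, 1965).
- **(F3)** For a distribution $\nu$ on a finite set, $-\ln\sum_z\nu(z)\mathrm e^{-g(z)}=\min_p\{\mathrm{KL}(p\|\nu)+\sum_zp(z)g(z)\}$. The minimum is attained at $p\propto\nu\mathrm e^{-g}$.
- **(F4)** $I(S;Z)=\min_\nu\mathbb E\,\mathrm{KL}(P_{Z|S}\|\nu)$.
- **(F5)** For convex $G$-Lipschitz losses with values in $[0,1]$ on a compact convex set of diameter at most $D$, the deterministic algorithm ADER has dynamic regret $O(\sqrt{(1+P_T)T})$ against all comparators. The constant depends only on $D$ and $G$ (Zhang, Lu and Zhou, 2018).

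## 3 Main Results

We first state the model and analyze the three modules of the OCCO algorithm. We then study adaptivity to the path length, and finally treat general-sum games. Omitted proofs are in Appendix A.

### 3.1 Problem Formalization

Let $X$ and $Y$ be nonempty compact convex subsets of Euclidean spaces, and let $T\ge2$ be known. Round $t$ proceeds as follows.

- *Environment:* Knowing the entire past, it fixes $f_t$ and $h_t^1,\dots,h_t^K$. Both players see the predictors.
- *Coin:* A fresh uniform random number is shown to everyone.
- *Actions:* The players choose $x_t\in X$ and $y_t\in Y$.
- *Feedback:* The $x$-player sees $f_t(\cdot,y_t)$ and the $y$-player sees $f_t(x_t,\cdot)$. Neither sees the other's action.

**Assumption 1.** Payoffs and predictors are continuous and convex-concave, with values in $[0,1]$.

**Assumption 2** (used only in Section 3.5). The sets $X$ and $Y$ have diameter at most $D$, and the payoffs are $G$-Lipschitz in each variable.

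Put $\rho_t^k=\|f_t-h_t^k\|_\infty$, $V_T^k=\sum_t\rho_t^k$ and $V^\star=\min_k\mathbb EV_T^k$. The path length is $P_T=\sum_{t\ge2}(\|u_t-u_{t-1}\|+\|v_t-v_{t-1}\|)$. Define

$$
\mathrm{gap}_t(x,y)=\max_vf_t(x,v)-\min_uf_t(u,y),\qquad \mathrm{Gap}_T=\sum_{t=1}^T\mathrm{gap}_t(x_t,y_t).
$$

Thus $\mathrm{Gap}_T$ is the maximum of the D-DGap over all comparators. We write $\mathbb E_t$ for expectation given everything that precedes the coin of round $t$.

**Proposition 3 (Lower Bound).** *Let $T\ge2\log_2K$ and $0\le V\le T/4$. Every algorithm, even with full information, has an environment with $V^\star\le V$ and $\mathbb E\,\mathrm{Gap}_T\ge V+\frac12\lfloor\log_2K\rfloor$.*

*Proof.* Take $X=[-1,1]$, $Y=\{0\}$ and $f_t=\frac12+\epsilon_ts_tx$, with independent uniform signs $s_t$. The expected gap in round $t$ is $\epsilon_t$. In the first $b=\lfloor\log_2K\rfloor$ rounds, set $\epsilon_t=\frac12$ and let the predictors list all sign patterns. Afterwards, set $\epsilon_t=V/(T-b)$ and let every predictor equal $\frac12$. Every sign sequence has a predictor with error $V$, and some sign sequence attains at least the average gap. ∎

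### 3.2 Baseline Module

Call a quantity *public* if both players can compute it. The Baseline Module keeps public weights $\xi_t^k$, with $\xi_1^k=1$. The *baseline* $(\hat x_t,\hat y_t)$ is a saddle point of $\sum_k\xi_t^kh_t^k$. Each predictor proposes the deviations

$$
x_t^k\in\arg\min_xh_t^k(x,\hat y_t),\qquad y_t^k\in\arg\max_yh_t^k(\hat x_t,y).
$$

The next module supplies public indices $c_t^x,c_t^y\in[K]$, called *witnesses*. The weights follow the Prod rule of Cesa-Bianchi, Mansour and Stoltz (2007):

$$
\xi_{t+1}^k=\xi_t^k\bigl(1+g_t^k/2\bigr),\qquad g_t^k=h_t^k\bigl(\hat x_t,y_t^{c_t^y}\bigr)-h_t^k\bigl(x_t^{c_t^x},\hat y_t\bigr).\tag{2}
$$

Define vectors $a_t,a_t^k\in[0,1]^K$ and the witness error $\varepsilon_t^x$ by

$$
a_t(j)=f_t(x_t^j,\hat y_t),\qquad a_t^k(j)=h_t^k(x_t^j,\hat y_t),\qquad \varepsilon_t^x=a_t(c_t^x)-\min_ja_t(j).
$$

The vectors $a_t^k$ are public, and $\|a_t^k-a_t\|_\infty\le\rho_t^k$. Here and below, the objects of the $y$-player, such as $\varepsilon_t^y$, are obtained by exchanging the players and replacing $f_t,h_t^k$ by $1-f_t,1-h_t^k$.

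**Proposition 4 (Performance for the Baseline Module).** *For any witnesses and every $k$,*

$$
\sum_{t=1}^T\mathrm{gap}_t(\hat x_t,\hat y_t)\le\tfrac52\ln K+12V_T^k+2\sum_{t=1}^T(\varepsilon_t^x+\varepsilon_t^y).
$$

### 3.3 Witness Module

The coin provides a threshold $\theta_t$, uniform on $[0,1]$, and an independent *label*, uniform on the seven values

$$
\text{quiet},\quad(x,0),\ (x,1),\ (x,\mathrm{del}),\quad(y,0),\ (y,1),\ (y,\mathrm{del}).
$$

In a quiet round both players play the baseline, so the $x$-player learns $a_t$. From now on we describe the $x$-player's side and write $c_t=c_t^x$.

There is a public binary string $w_t$ and a private binary string $\bar w_t$. Both start empty. The private string lists what the $x$-player wants to report, and the public string is what has arrived so far.

Let $m=\lceil\log_2(KT)\rceil$, and fix an injective code of $[T]\times[K]$ by $m$-bit blocks. The pair $(s,j)$ stands for the claim that predictor $j$ fitted best in round $s$. It penalizes the set

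$$
\mathrm{Far}(s,j)=\Bigl\{k:\ \|a_s^k-a_s^j\|_\infty\ge\tfrac12\|a_s^{c_s}-a_s^j\|_\infty\Bigr\}.
$$

**Choosing the witness.** Cut $w_t$ into consecutive $m$-bit blocks. Start from unit weights on $[K]$. For each complete block that encodes a pair $(s,j)$ with $s<t$, halve the weights in $\mathrm{Far}(s,j)$. Call the result $q_t$.

For $c\in[K]$, let $\mathrm{rad}_t(c)$ be the least $r$ such that $\{k:\|a_t^k-a_t^c\|_\infty\le r\}$ carries more than half of the weight $q_t$. The witness $c_t$ minimizes $\mathrm{rad}_t$. This combines weighted majority (Littlestone and Warmuth, 1994) with the majority-ball center of Nemirovski and Yudin (see Hsu and Sabato, 2016).

**Reporting.** Define

$$
j_t\in\arg\min_j\|a_t^j-a_t\|_\infty,\qquad r_t=\|a_t^{j_t}-a_t^{c_t}\|_\infty,\qquad\chi_t=\mathbf 1\{w_t=\bar w_t\}.
$$

If the round is quiet, $\chi_t=1$ and $\theta_t<r_t/m$, the player appends the code of $(t,j_t)$ to its private string. Nothing else changes that string.

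**Proposition 5 (Performance for the Witness Module).** *For every $k$,*

$$
\mathbb E\sum_{t=1}^T\chi_tr_t\le25\,m\ln K+10\,\mathbb EV_T^k.
$$

### 3.4 Signaling Module

Both players know $z_t=f_t(x_t,y_t)$, because each can evaluate its feedback at its own action. The Signaling Module uses $z_t$ to move $w_t$ toward $\bar w_t$.

**Forecasts.** The public forecast $\hat z_t$ is a weighted average of the numbers $h_t^k(\hat x_t,\hat y_t)$. The private forecast $\hat a_t$ is a weighted average of the vectors $a_t^k$. Each forecast has its own weights, which start at $1$ and change only in quiet rounds. In such a round, the two weights of predictor $k$ are multiplied, respectively, by

$$
1-\tfrac12\bigl|h_t^k(\hat x_t,\hat y_t)-z_t\bigr|\qquad\text{and}\qquad1-\tfrac12\|a_t^k-a_t\|_\infty.
$$

Put

$$
e_t=\|\hat a_t-a_t\|_\infty,\qquad e_t'=|\hat z_t-f_t(\hat x_t,\hat y_t)|,\qquad A_t=\max_j|\hat a_t(j)-\hat z_t|,
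$$

and let $i_t$ attain the last maximum.

**Sending.** The symbols $0$, $1$ and $\mathrm{del}$ denote three edits of a string: append $0$, append $1$, and delete the last bit if there is one. Correcting errors by such a deletion is standard in interactive coding (Schulman, 1996).

Let $\delta_t$ be the distance between $w_t$ and $\bar w_t$ in the binary tree of strings. If $\delta_t>0$, exactly one edit $o_t$ of $w_t$ decreases it. The $x$-player plays $x_t^{i_t}$ if $\delta_t>0$, the label is $(x,o_t)$, and $\theta_t<A_t$. Otherwise it plays $\hat x_t$.

**Receiving.** If the label is $(x,o)$ and $|z_t-\hat z_t|>\theta_t$, both players apply the edit $o$ to $w_t$. Otherwise $w_t$ is unchanged.

The environment can cause false edits, but both players always hold the same public string.

**Proposition 6 (Performance for the Signaling Module).** *For every $k$, both $\mathbb E\sum_te_t$ and $\mathbb E\sum_te_t'$ are at most $14\ln K+2\,\mathbb EV_T^k$. Moreover,*

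$$
\mathbb E\sum_{t=1}^T(1-\chi_t)A_t\le\mathbb E\sum_{t=1}^T\bigl(e_t+3e_t'+\chi_tr_t\bigr).
$$

**Theorem 7 (D-DGap with One-Sided Feedback).** *There is an absolute constant $C$ such that, under Assumption 1, the three modules guarantee*

$$
\mathbb E\,\mathrm{Gap}_T\le R:=C\bigl(V^\star+\ln K\,\ln(KT)\bigr).
$$

*Proof.* Let $k$ attain $V^\star$. We bound the witness error in two ways.

The vector $a_t^{c_t}$ is minimized at coordinate $c_t$, and $\|a_t-a_t^{c_t}\|_\infty\le\rho_t^k+r_t$. Hence (F1) gives $\varepsilon_t^x\le2(\rho_t^k+r_t)$. Also, every coordinate of $a_t$ lies within $A_t+e_t$ of $\hat z_t$, so $\varepsilon_t^x\le2(A_t+e_t)$. Therefore

$$
\varepsilon_t^x\le2\chi_t(\rho_t^k+r_t)+2(1-\chi_t)(A_t+e_t).
$$

By Propositions 5 and 6, $\mathbb E\sum_t\varepsilon_t^x=O(V^\star+m\ln K)$. The same holds for the $y$-player. Proposition 4 then bounds the expected total gap of the baselines by $O(V^\star+m\ln K)$.

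The $x$-player leaves the baseline with conditional probability at most $(1-\chi_t)A_t/7$, and such a round has gap at most $1$. By Propositions 5 and 6, these rounds contribute $O(V^\star+m\ln K)$ in expectation. The same holds for the $y$-player. ∎

### 3.5 Adaptivity to the Path Length

We add a standard switching safeguard, as in Daskalakis, Deckelbaum and Kim (2015). Fix $P\ge0$ and put $B=\sqrt{(1+P)T}$. The $x$-player keeps the running sum of $f_t(x_t,y_t)-\min_uf_t(u,y_t)$. Once this sum exceeds $B$, it runs ADER for all remaining rounds. The $y$-player acts symmetrically.

**Theorem 8 (D-DGap with the Safeguard).** *Let Assumptions 1 and 2 hold, and let $R$ be as in Theorem 7.*

1. *A safeguarded player has dynamic regret $O(\sqrt{(1+P+P_T)T})$ against every comparator sequence, whatever the opponent does.*
2. *If both players are safeguarded, then*
$$
\mathbb E\max_{P_T\le P}\text{D-DGap}(u_{1:T},v_{1:T})\le O\bigl(\min\{R,\sqrt{(1+P)T}\}\bigr).
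$$
3. *If both are safeguarded, $\delta\in(0,1)$ and $R/\delta\le B$, then $\mathrm{Gap}_T\le R/\delta$ with probability at least $1-\delta$.*

With $P=0$, the minimax bound always holds for all comparators. The prediction bound of item 3 also holds for all comparators, provided that $R\le\delta\sqrt T$. The next theorem shows that the exponent $1/2$ in this condition cannot be raised.

**Theorem 9 (No Simultaneous Adaptivity).** *Let $T\ge24$ and $0<\epsilon\le1/8$. Let $X$ be the Euclidean unit ball in a suitable dimension $O(T\log T)$, let $Y=[-1,1]$, and let $K=1$. Consider any pair of algorithms with one-sided feedback, using public and private coins.*

*There is a fixed sequence $(f_t,h_t^1)_{t\le T}$ satisfying Assumptions 1 and 2, with $D=2$, $G=1$ and $V_T^1\le\epsilon T+1$, and there is a constant comparator $(u,v)$, such that*

$$
\mathbb E\,\mathrm{Gap}_T\ge\frac T{160}\qquad\text{or}\qquad\mathbb E\,\text{D-DGap}(u,v)\ge\frac{\epsilon T}{1280}-1.
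$$

Take $\epsilon=T^{\gamma-1}$ with $\gamma\in(1/2,1)$. Bound (1) would make these two quantities $\widetilde O(T^\gamma)$ and $\widetilde O(\sqrt T)$, contradicting the theorem for large $T$. So (1) cannot hold under one-sided feedback, even with a polylogarithmic dependence on the dimension.

### 3.6 General-Sum Games

Now there are $n\ge2$ players with nonempty compact convex action sets $X_i$ in Euclidean spaces. The protocol is that of Section 3.1. Player $i$ has loss $\ell_{t,i}$ and observes only $\ell_{t,i}(\cdot,x_{t,-i})$. Predictor $k$ is a game $(h_{t,i}^k)_{i\in[n]}$. All losses and predicted losses are continuous, take values in $[0,1]$, and are convex in the player's own action. Define

$$
\rho_{t,i}^k=\|\ell_{t,i}-h_{t,i}^k\|_\infty,\qquad V_T^k=\sum_{t,i}\rho_{t,i}^k,\qquad\mathrm{Reg}_{T,i}=\sum_{t=1}^T\Bigl(\ell_{t,i}(x_t)-\min_u\ell_{t,i}(u,x_{t,-i})\Bigr).
$$

The sum $\sum_i\mathrm{Reg}_{T,i}$ is the cumulative Nash gap of the profiles actually played. In OCCO it equals $\mathrm{Gap}_T$.

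The following lemma decides what a player remembers. Here $s$ is the noiseless observation, $s'$ is the perturbed one, and $Q(s')$ is the stored symbol. The kernel $U$ updates the player's own belief. The kernel $W$ is the other players' forecast of the symbol.

**Lemma 10 (Stable Quantization).** *Let $\mathcal S$ be a finite set with a pseudometric $\mathsf d\le1$, let $\mu$ be a positive distribution on $\mathcal S$, and let $L\ge1$ be an integer. Put $\mathrm{sp}(s)=\sum_z\mu(z)\mathsf d(s,z)$.*

*There is a finitely supported random triple $(Q,U,W)$, consisting of a map $Q:\mathcal S\to\mathcal S$ and positive distributions $U(\cdot\mid z)$ and $W(\cdot\mid s)$ on $\mathcal S$, such that for all $s,s'\in\mathcal S$,*

$$
\mathbb E\ln\frac1{W(Q(s')\mid s)}\le2L(L+2)\,\mathsf d(s,s')+2^{-L},\tag{3}
$$

$$
\mathbb E\ln\frac1{U(s\mid Q(s'))}\le(1+2^{-L})\ln\frac1{\mu(s)}-\frac{\mathrm{sp}(s)}6+(2L+2)\,\mathsf d(s,s')+2^{-L}.\tag{4}
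$$

The coefficients depend on neither the size nor the geometry of $\mathcal S$.

**The algorithm.** Fix a positive prior $\pi$ on $[K]$, and let $L=\lceil\log_2(nT)\rceil$. In round $t$, player $i$ has a private *type* in a finite set $\mathcal T_{t,i}$. Every possible type $\tau_i$ has a positive *belief* $\mu_{t,i}(\cdot\mid\tau_i)$ on the set of *worlds*

$$
\mathcal S_{t,i}=[K]\times\prod_{j\ne i}\mathcal T_{t,j}.
$$

The type sets and the table of beliefs are public. Initially each type set is a singleton and each belief is $\pi$. A round has three steps.

1. *Equilibrium.* Choose an action $x_{t,i}(\tau_i)$ for every player and type. For a world $s=(k,\tau_{-i})\in\mathcal S_{t,i}$, put $\Phi_s=h_{t,i}^k(\cdot,x_{t,-i}(\tau_{-i}))$. We require
$$
x_{t,i}(\tau_i)\in\arg\min\sum_s\mu_{t,i}(s\mid\tau_i)\,\Phi_s\qquad\text{for all }i,\tau_i.\tag{5}
$$
Such actions exist by (F2), with one agent for each pair $(i,\tau_i)$. Each player plays the action of its realized type.

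2. *Quantization.* Give $\mathcal S_{t,i}$ the pseudometric $\mathsf d(s,s')=\|\Phi_s-\Phi_{s'}\|_\infty$. For every type $\tau_i$, use the public coin to draw a triple $(Q_{\tau_i},U_{\tau_i},W_{\tau_i})$ from Lemma 10, applied to the belief of that type. Player $i$ finds a world $s_i'$ whose function $\Phi_{s_i'}$ is nearest to its feedback in the sup norm. Its new type is $(\tau_i,Q_{\tau_i}(s_i'))$, an element of $\mathcal T_{t+1,i}=\mathcal T_{t,i}\times\mathcal S_{t,i}$.

3. *Belief update.* For all types, symbols and $k$, set
$$
\mu_{t+1,i}\bigl(k,(\tau_j,z_j)_{j\ne i}\bigm|\tau_i,z_i\bigr)=U_{\tau_i}(k,\tau_{-i}\mid z_i)\prod_{j\ne i}W_{\tau_j}(z_j\mid k,\tau_{-j}).\tag{6}
$$
This is a positive distribution, as one sees by summing first over the $z_j$ with $j\ne i$. The table uses only public data.

**Theorem 11 (Nash Gap in General-Sum Games).** *For every environment, every player $i$ and every predictor $k$,*

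$$
\mathbb E\,\mathrm{Reg}_{T,i}\le33\Bigl(1+\ln\frac1{\pi_k}\Bigr)+132\,L(L+2)\,\mathbb EV_T^k.
$$

*With the uniform prior, this is $O\bigl(1+\log K+\log^2(nT)\min_k\mathbb EV_T^k\bigr)$.*

*Proof.* Fix $i$ and $k$. In round $t$, let $\tau$ be the realized type profile, and put $s_j=(k,\tau_{-j})$ for each player $j$. The feedback of player $j$ is within $\rho_{t,j}^k$ of $\Phi_{s_j}$. Hence

$$
\mathsf d(s_j,s_j')\le2\rho_{t,j}^k.
$$

Both $s_j$ and $s_j'$ are determined before the coin of round $t$, because the actions in (5) do not use that coin. Define

$$
\Delta_t=\ln\frac1{\mu_{t,i}(s_i\mid\tau_i)}\ge0,\qquad\mathrm{sp}_t=\sum_s\mu_{t,i}(s\mid\tau_i)\,\mathsf d(s_i,s).
$$

The function minimized in (5) is within $\mathrm{sp}_t+\rho_{t,i}^k$ of the feedback of player $i$. By (F1),

$$
\mathrm{Reg}_{T,i}\le2\sum_t\mathrm{sp}_t+2V_T^k.\tag{7}
$$

By (6),

$$
\Delta_{t+1}=\ln\frac1{U_{\tau_i}(s_i\mid Q_{\tau_i}(s_i'))}+\sum_{j\ne i}\ln\frac1{W_{\tau_j}(Q_{\tau_j}(s_j')\mid s_j)}.
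$$

Apply (4) to the first term and (3) to the others. Since $n2^{-L}\le1/T$ and $2L+2\le2L(L+2)$,

$$
\mathbb E_t\Delta_{t+1}\le\Bigl(1+\frac1T\Bigr)\Delta_t-\frac{\mathrm{sp}_t}6+4L(L+2)\sum_j\rho_{t,j}^k+\frac1T.
$$

Multiply by $(1+1/T)^{-t}\in[1/\mathrm e,1]$, take expectations, and sum over $t$. The terms in $\Delta$ telescope and $\Delta_1=\ln(1/\pi_k)$, so

$$
\frac1{6\mathrm e}\,\mathbb E\sum_t\mathrm{sp}_t\le\ln\frac1{\pi_k}+1+4L(L+2)\,\mathbb EV_T^k.
$$

Substituting into (7) proves the claim. ∎

The players can also generate the predictors themselves. Consider normal-form games with $m_i$ actions for player $i$ and losses in $[0,1]$. Such a game has $N=n\prod_im_i$ entries. Each player chooses a mixed strategy and sees its vector of expected losses. Write $\|g-g'\|=\sum_i\|g_i-g_i'\|_\infty$.

**Corollary 12 (No External Predictors).** *One uncoupled algorithm with a public coin has the following property. Let $M\in[T]$, and let $g_1,\dots,g_T$ be any fixed sequence of games that has at most $M$ constant pieces or has period $M$. Then*

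$$
\mathbb E\,\mathrm{Reg}_{T,i}\le O\Bigl(MN\log(nT)+\log^2(nT)\,\mathbb E\sum_t\|\ell_t-g_t\|\Bigr).
$$

*In particular, the bound is $\widetilde O(N+C_0)$ for an unknown fixed game under adversarial corruption of total size at most $C_0$. For a sequence fixed in advance, it is $\widetilde O\bigl(N+\sqrt{NT\sum_{t\ge2}\|\ell_t-\ell_{t-1}\|}\bigr)$.*

### 3.7 Structure and Advantages

One round of the OCCO algorithm runs in the following order.

1. Compute the baseline and the proposed deviations.
2. Decode the two public strings, choose the witnesses, and form the forecasts.
3. Read the coin, and play either the baseline or a signal.
4. In a quiet round, update the forecasts and possibly append a report. Otherwise, apply the receiving rule.
5. Update the weights by (2).

This takes one saddle-point computation, $2K$ best-response computations, $O(K^2)$ function evaluations, and arithmetic polynomial in $K$ and $T$. By Proposition 3, the dependence on $V^\star$ in Theorem 7 is optimal up to a constant, even among full-information algorithms. The additive term is within a factor $O(\log(KT))$ of optimal.

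Theorem 11 has the optimal dependence on $K$ and loses a factor $O(\log^2(nT))$ on the prediction error. Its type sets grow at least exponentially. A polynomial-time version is not to be expected. With one exact predictor, it would compute inverse-polynomial approximate Nash equilibria of bimatrix games, which is PPAD-hard (Chen, Deng and Teng, 2009).

## 4 Conclusion

Players who see only their own losses can follow the equilibria of a changing game almost as well as the best shared predictor, in zero-sum and general-sum games alike. What one-sided feedback loses in OCCO is dimension-free adaptivity to all path lengths once the prediction error exceeds $\sqrt T$.

Our upper bounds use a public coin and public predictors. A lagged payoff such as $f_{t-1}$ is not public under one-sided feedback, and Corollary 12 offers a substitute only for finite games. We have not determined whether the coin can be removed, or whether (1) is attainable in fixed dimension.

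## Appendix A. Supplementary Proofs

### A.1 Proof of Proposition 4

The saddle-point property gives $\sum_k\xi_t^kg_t^k\le0$, so the total weight never increases. Hence $\sum_t\ln(1+g_t^k/2)\le\ln K$ for every $k$.

By (F1), $a_t(k)\le\min_uf_t(u,\hat y_t)+2\rho_t^k$. Therefore

$$
h_t^k\bigl(x_t^{c_t^x},\hat y_t\bigr)\le a_t(k)+\varepsilon_t^x+\rho_t^k\le\min_uf_t(u,\hat y_t)+\varepsilon_t^x+3\rho_t^k.
$$

Together with the symmetric bound, this gives $g_t^k\ge\mathrm{gap}_t(\hat x_t,\hat y_t)-b_t$, where $b_t=\varepsilon_t^x+\varepsilon_t^y+6\rho_t^k\ge0$.

By concavity, $\ln(1+g/2)$ is at least $g\ln\frac32$ on $[0,1]$ and at least $g\ln2$ on $[-1,0]$. In both cases,

$$
\ln(1+g_t^k/2)\ge\mathrm{gap}_t(\hat x_t,\hat y_t)\ln\tfrac32-b_t\ln2.
$$

Sum over $t$, and use $1/\ln\frac32\le\frac52$ and $\ln2/\ln\frac32\le2$. ∎

### A.2 Proof of Proposition 5

We first show that $\mathrm{Far}(t,j)$ carries at least half of $q_t$, for every $j$. Put $r=\|a_t^{c_t}-a_t^j\|_\infty$. If the claim fails, then $\mathrm{rad}_t(j)<r/2$, and so $\mathrm{rad}_t(c_t)<r/2$. The two corresponding balls each carry more than half of the weight, so they share an index. The triangle inequality gives $r<r$, a contradiction.

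A report is made only when $w_t=\bar w_t$. At that moment, the weights decoded from the private string equal $q_t$. Each report therefore multiplies the total of these weights by at most $3/4$.

Let $N$ be the number of reports, and let $N_k$ count those with $k\in\mathrm{Far}(t,j_t)$. Then $2^{-N_k}\le K(3/4)^N$, which implies

$$
N\le\tfrac72\ln K+\tfrac52N_k.
$$

The quantities $\chi_t$, $j_t$ and $r_t$ are fixed before the coin, so a report has conditional probability $\chi_tr_t/(7m)$. If $k\in\mathrm{Far}(t,j_t)$, then $r_t\le2\|a_t^k-a_t^{j_t}\|_\infty\le4\rho_t^k$. Hence

$$
7m\,\mathbb EN=\mathbb E\sum_t\chi_tr_t,\qquad7m\,\mathbb EN_k\le4\,\mathbb EV_T^k.
$$

Combining the last two displays proves the claim. ∎

### A.3 Proof of Proposition 6

Let $\kappa_t$ indicate a quiet round. By convexity, $e_t$ is at most the weighted average of the errors $\|a_t^k-a_t\|_\infty$. The final total weight of the private forecast is therefore at most $K\exp(-\frac12\sum_t\kappa_te_t)$. Since $1-l/2\ge2^{-l}$ on $[0,1]$, the final weight of predictor $k$ is at least $2^{-\sum_t\kappa_t\rho_t^k}$. Thus

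$$
\sum_t\kappa_te_t\le2\ln K+2\sum_t\kappa_t\rho_t^k.
$$

Both $e_t$ and $\rho_t^k$ are fixed before the coin, and $\mathbb E_t\kappa_t=1/7$. This proves the bound for $e_t$. The proof for $e_t'$ is identical.

The distance $\delta_t$ can change in three ways.

- Suppose $\chi_t=0$ and the label is $(x,o_t)$. Then $\delta_t$ cannot increase. If $\theta_t<A_t-e_t$, the players play $(x_t^{i_t},\hat y_t)$. Hence $|z_t-\hat z_t|\ge A_t-e_t>\theta_t$, and $\delta_t$ drops by one.
- Suppose the label is any other $x$-label, of which there are at most three. Both players play the baseline. An edit occurs only if $\theta_t<e_t'$, and it raises $\delta_t$ by at most one.
- A report has probability $\chi_tr_t/(7m)$ and raises $\delta_t$ by $m$.

Consequently,

$$
7\,\mathbb E_t[\delta_{t+1}-\delta_t]\le-(1-\chi_t)(A_t-e_t)+3e_t'+\chi_tr_t.
$$

Sum over $t$, and use $\delta_1=0\le\delta_{T+1}$. ∎

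### A.4 Proof of Theorem 8

Before switching, a player has regret at most $B+1$ against any comparator sequence. After switching, (F5) applies. This proves item 1.

Let $\tau$ be the first round after which one of the two running sums exceeds $B$, with $\tau=T$ if there is none. Put $\Gamma=\sum_{t\le\tau}\mathrm{gap}_t(x_t,y_t)$. Apply Theorem 7 to the environment that agrees with the given one up to round $\tau$ and then sets all payoffs and predictors to zero. This gives $\mathbb E\Gamma\le R$.

The two running sums are nonnegative and add up to $\Gamma$ at time $\tau$. So $\Gamma\le B$ implies that nobody switches and $\mathrm{Gap}_T=\Gamma$. Item 3 follows from Markov's inequality.

By item 1, the maximum in item 2 is always at most $C'B$ for a constant $C'$. Its expectation is therefore also at most $\mathbb E\Gamma+C'B\,\mathbb P(\Gamma>B)\le(1+C')R$. ∎

### A.5 Proof of Theorem 9

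The construction hides a good comparator from the $y$-player. The $x$-player cannot play it without a large gap, and cannot transmit enough information to identify it.

**Construction.** Let $N=T^2(4T)^{3T}$ and $d=\lceil16\ln N\rceil$. There are unit vectors $p_1,\dots,p_N\in\mathbb R^d$ with pairwise inner products at most $1/2$. Indeed, for normalized random sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $\mathrm e^{-d/8}\le N^{-2}$.

On the unit ball, define the convex functions

$$
\psi_i(x)=8\max\{\langle p_i,x\rangle-\tfrac78,\,0\}\in[0,1].
$$

Since $\|p_i+p_j\|\le\sqrt3<7/4$ for $i\ne j$, at most one $\psi_i$ is positive at any point.

Draw the following independently: $J$ uniform on $[N]$, uniform signs $b_{t,i}$, and $\alpha_t,\beta_t,\gamma_t$ uniform on $[0,1/T]$. Set

$$
h_t(x,y)=\sum_i\bigl(|y|+b_{t,i}y\bigr)\psi_i(x)-|y|,
$$

$$
f_t(x,y)=h_t(x,y)-\epsilon\langle p_J,x\rangle+\alpha_t+\beta_ty-\gamma_t|y|.
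$$

Both functions are convex in $x$, because $|y|+b_{t,i}y\ge0$. They are concave in $y$, because $\sum_i\psi_i\le1$. They are bounded by $2$ in absolute value and are $17$-Lipschitz in each variable. Also, $\sum_t\|f_t-h_t\|_\infty\le\epsilon T+3$. We rescale at the end.

**The $y$-player cannot predict $b_{t,J}$.** Its feedback in round $s$ is a linear combination of $1$, $y$ and $|y|$, with coefficient vector $O_s\in[-2,2]^3$.

Condition on all coins of the players and on $b_1,\dots,b_{t-1}$. For $s<t$, given $J$ and the earlier rounds, $O_s$ is uniform on a cube of side $1/T$. So for each value of $J$, the density of $O_{1:t-1}$ is at most $T^{3(t-1)}$. Let $\omega$ be the posterior distribution of $J$ given $O_{1:t-1}$. Then

$$
\mathbb E\max_i\omega_i=\frac1N\int\max_i\,\mathrm{density}(o\mid J=i)\,do\le\frac{(4T)^{3T}}N=\frac1{T^2}.
$$

The action $y_t$ is determined by the conditioned data, $O_{1:t-1}$ and $b_t$. The signs $b_t$ are independent of $(J,O_{1:t-1})$. Therefore

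$$
\mathbb E[b_{t,J}y_t]\le\mathbb E\Bigl|\sum_i\omega_ib_{t,i}\Bigr|\le\Bigl(\mathbb E\sum_i\omega_i^2\Bigr)^{1/2}\le\frac1T.\tag{8}
$$

**The trade-off.** Take the comparator $(p_J,0)$. Since $h_t(x,0)=0$ and $h_t(p_J,y)=b_{t,J}y$,

$$
f_t(x_t,0)-f_t(p_J,y_t)\ge\epsilon\bigl(1-\langle p_J,x_t\rangle\bigr)-b_{t,J}y_t-\frac1T.\tag{9}
$$

If $\langle p_J,x_t\rangle\ge31/32$, then $\psi_J(x_t)\ge3/4$, and

$$
\mathrm{gap}_t(x_t,y_t)\ge f_t(x_t,b_{t,J})-f_t(0,y_t)\ge\frac12-\epsilon-\frac3T\ge\frac14.
$$

Hence $32(1-\langle p_J,x_t\rangle)+4\,\mathrm{gap}_t(x_t,y_t)\ge1$ in every round. With (8) and (9), this gives

$$
\frac{32}\epsilon\bigl(\mathbb E\,\text{D-DGap}(p_J,0)+2\bigr)+4\,\mathbb E\,\mathrm{Gap}_T\ge T.
$$

Some realization of $(J,b,\alpha,\beta,\gamma)$ satisfies the same inequality with expectations over the players' coins alone. For that realization, $\mathbb E\,\mathrm{Gap}_T\ge T/8$ or $\mathbb E\,\text{D-DGap}(p_J,0)\ge\epsilon T/64-2$. Replacing $f_t$ and $h_t$ by $\frac12+f_t/20$ and $\frac12+h_t/20$ proves the theorem. ∎

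### A.6 Proof of Lemma 10

**Designs.** Let $\lambda$ equal $2^j$ with probability $2^{-j}$ for $j\in[L]$, and $0$ with the remaining probability. Then $\mathbb E\lambda=L$. A *design* specifies, for each value of $\lambda$, a distribution $\nu_\lambda$ on $\mathcal S$ and a positive kernel $U_\lambda$.

Given a design, draw $\lambda$ and independent standard exponential variables $(E_z)_{z\in\mathcal S}$. Define the scores

$$
\phi_s(z)=E_z\,\mathrm e^{\lambda\mathsf d(s,z)}/\nu_\lambda(z)\in(0,\infty].
$$

Let $\mathrm{rank}_s(z)$ be the position of $z$ in increasing order of $\phi_s$. Put

$$
Q(s)=\arg\min_z\phi_s(z),\qquad U=U_\lambda,\qquad W(z\mid s)\propto\mathrm{rank}_s(z)^{-(L+2)}.
$$

This triple takes finitely many values. Given $\lambda$, the symbol $Q(s)$ has distribution

$$
p_\lambda(z\mid s)\propto\nu_\lambda(z)\,\mathrm e^{-\lambda\mathsf d(s,z)}.
$$

The shared exponential race, and the use of ranks to describe its winner, follow the Poisson matching method of Li and Anantharam (2021).

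**Step 1: every design satisfies (3).** Fix $\lambda$, $s$ and $s'$. Put $\delta=\mathsf d(s,s')$ and $M=\min_z\phi_s(z)$. The triangle inequality gives

$$
\phi_s(Q(s'))\le\mathrm e^{\lambda\delta}\phi_{s'}(Q(s'))\le\mathrm e^{\lambda\delta}\phi_{s'}(Q(s))\le\mathrm e^{2\lambda\delta}M.
$$

The finite scores $\phi_s(z)$ are independent exponential variables, say with rates $\beta_z$, and $\mathbb EM=1/\sum_z\beta_z$. Given $M$ and the minimizer, every other finite score exceeds $M$ by an exponential variable of rate $\beta_z$. Hence

$$
\mathbb E\,\mathrm{rank}_s(Q(s'))\le1+(\mathrm e^{2\lambda\delta}-1)\,\mathbb EM\sum_z\beta_z=\mathrm e^{2\lambda\delta}.
$$

By Jensen's inequality, the expected logarithm of this rank is at most $2\lambda\delta$. The normalizing constant of $W$ is at most $\sum_{r\ge1}r^{-(L+2)}\le1+2^{-L}$. Averaging over $\lambda$ proves (3).

**Step 2: reduction to a known distribution.** For a design, let $v(s,s')$ be the left side of (4) minus the right side. We claim that for every random pair $(S,S')$ in $\mathcal S^2$, some design has $\mathbb Ev(S,S')<0$.

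The claim implies that the convex hull of the vectors $v$ meets the nonpositive orthant. Otherwise, a separating hyperplane would give a distribution on pairs with $\mathbb Ev(S,S')\ge0$ for every design. So a finite mixture of designs satisfies (4) for all pairs, and it satisfies (3) by Step 1. It remains to prove the claim.

**Step 3: choosing $\nu_\lambda$.** Fix $(S,S')$. Put $\bar\delta=\mathbb E\,\mathsf d(S,S')$ and $\bar\Delta=\mathbb E\ln(1/\mu(S))$. We use the Lagrangian form of the rate-distortion problem (Blahut, 1972):

$$
F(\lambda)=\min_\nu\mathbb E\Bigl[-\ln\sum_z\nu(z)\mathrm e^{-\lambda\mathsf d(S',z)}\Bigr]=\min_{P_{Z|S'}}\bigl\{I(S';Z)+\lambda\,\mathbb E\,\mathsf d(S',Z)\bigr\}.
$$

The two minima agree by (F3) and (F4). Let $\nu_\lambda$ attain the first. Then the channel $p_\lambda$ attains the second.

Given $(S,S')$, let $Z_\lambda$ have distribution $p_\lambda(\cdot\mid S')$, and put $I_\lambda=I(S';Z_\lambda)$. Using this same channel at parameter $\lambda/2$ shows that $F(\lambda/2)\le\frac12(I_\lambda+F(\lambda))$. Therefore

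$$
\sum_{\lambda=2,4,\dots,2^L}\frac{I_\lambda}\lambda\ \ge\sum_{\lambda=2,4,\dots,2^L}\Bigl(\frac{F(\lambda/2)}{\lambda/2}-\frac{F(\lambda)}\lambda\Bigr)=F(1)-2^{-L}F(2^L).\tag{10}
$$

Taking $\nu=\mu$ and keeping only the term $z=S$ gives $2^{-L}F(2^L)\le2^{-L}\bar\Delta+\bar\delta$.

Next, $\mathrm e^{-a}\le1-a/2$ on $[0,1]$. So every distribution $\nu$ and every $g:\mathcal S\to[0,1]$ satisfy

$$
-\ln\sum_z\nu(z)\mathrm e^{-g(z)}\ge\tfrac12\sum_z\nu(z)g(z).\tag{11}
$$

Let $z_0$ minimize $\mathbb E\,\mathsf d(S',z)$, and from now on put $g=\mathsf d(\cdot,z_0)$. Applying (11) to each function $\mathsf d(s',\cdot)$ gives

$$
F(1)\ge\tfrac12\mathbb Eg(S')\ge\tfrac12\mathbb Eg(S)-\tfrac12\bar\delta.
$$

We now pass from $S'$ to $S$. The likelihood ratio $p_\lambda(z\mid s')/p_\lambda(z\mid s)$ is at most $\mathrm e^{2\lambda\mathsf d(s,s')}$. Applying (F4) conditionally on $S$ gives $I(S';Z_\lambda\mid S)\le2\lambda\bar\delta$. Since $Z_\lambda$ depends on $S$ only through $S'$, the chain rule gives $I(S;Z_\lambda)\ge I_\lambda-2\lambda\bar\delta$. Average over $\lambda$, and use (10) with the two bounds on $F$:

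$$
\mathbb E_\lambda I(S;Z_\lambda)\ge\tfrac12\mathbb Eg(S)-2^{-L}\bar\Delta-(2L+2)\bar\delta.\tag{12}
$$

**Step 4: choosing $U_\lambda$.** Let $U_\lambda(\cdot\mid z)$ be the conditional distribution of $S$ given $Z_\lambda=z$, or $\mu$ if that event is null. Put $\kappa=\mathrm{KL}(P_S\|\mu)$, so that $H(S)=\bar\Delta-\kappa$. By (12), the left side of (4) has mean

$$
H(S)-\mathbb E_\lambda I(S;Z_\lambda)\le(1+2^{-L})\bar\Delta-\Bigl(\kappa+\tfrac12\mathbb Eg(S)\Bigr)+(2L+2)\bar\delta.
$$

By (F3) and (11), $\kappa+\mathbb Eg(S)\ge\frac12\sum_z\mu(z)g(z)$. The triangle inequality through $z_0$ then gives

$$
\mathbb E\,\mathrm{sp}(S)\le\mathbb Eg(S)+\sum_z\mu(z)g(z)\le3\,\mathbb Eg(S)+2\kappa\le6\Bigl(\kappa+\tfrac12\mathbb Eg(S)\Bigr).
$$

Thus $\mathbb Ev(S,S')\le-2^{-L}$.

Finally, replace $U_\lambda$ by the positive kernel $(1-\eta)U_\lambda+\eta\mu$. This raises the mean by at most $\ln\frac1{1-\eta}$, which is less than $2^{-L}$ for small $\eta>0$. The claim of Step 2 follows. ∎

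### A.7 Proof of Corollary 12

Consider games whose entries lie on the grid of mesh $(nT)^{-2}$ in $[0,1]$. For each $M\in[T]$, at most $2T^M((nT)^2+1)^{MN}$ sequences of such games have at most $M$ pieces or period $M$. Use all these sequences as predictors. Define $\pi$ by choosing $M$ uniformly and then one of its sequences uniformly.

Let $k$ be the entrywise rounding of $g_{1:T}$ to the grid. Then $\ln(1/\pi_k)=O(MN\log(nT))$ and $V_T^k\le\sum_t\|\ell_t-g_t\|+1/(nT)$. Theorem 11 gives the displayed bound, and $M=1$ gives the corruption bound.

For the last claim, split time into $M$ blocks of length at most $\lceil T/M\rceil$. Let $g_t$ be the first game of the block containing $t$. Then

$$
\sum_t\|\ell_t-g_t\|\le\frac TM\sum_{t\ge2}\|\ell_t-\ell_{t-1}\|.
$$

The total variation on the right is at most $nT\le NT$, so optimizing over $M\in[T]$ gives the stated bound. ∎

## References

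- I. Anagnostides, I. Panageas, G. Farina and T. Sandholm. On the convergence of no-regret learning dynamics in time-varying games. *NeurIPS*, 2023.
- R. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Transactions on Information Theory*, 1972.
- Y. Cai and W. Zheng. Doubly optimal no-regret learning in monotone games. *ICML*, 2023.
- A. Capitaine, E. Boursier, E. Moulines, M. I. Jordan and A. Durmus. Prediction-aware learning in multi-agent systems. *ICML*, 2025.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- X. Chen, X. Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 2009.
- C. Daskalakis, A. Deckelbaum and A. Kim. Near-optimal no-regret algorithms for zero-sum games. *Games and Economic Behavior*, 2015.
- D. Foster and H. P. Young. Regret testing: learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 2006.
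- D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- J. S. Jordan. Bayesian learning in normal form games. *Games and Economic Behavior*, 1991.
- E. Kalai and E. Lehrer. Rational learning leads to Nash equilibrium. *Econometrica*, 1993.
- C. T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Transactions on Information Theory*, 2021.
- N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
- Q. Meng, X. Lei and J. Liu. A modular algorithm for non-stationary online convex-concave optimization. arXiv:2509.07901, 2025.
- J. B. Rosen. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 1965.
- L. Schulman. Coding for interactive communication. *IEEE Transactions on Information Theory*, 1996.
- T. Tsuchiya, S. Ito and H. Luo. Corrupted learning dynamics in games. arXiv:2412.07120, 2025.
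- L. Zhang, S. Lu and Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.
- M. Zhang, P. Zhao, H. Luo and Z.-H. Zhou. No-regret learning in time-varying zero-sum games. *ICML*, 2022.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
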